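# Expected shortfall: Certificates inside the tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision in $\mathbb R^d$ is selected by minimizing the average of the $k$ largest among $N$ independent and identically distributed convex costs. Ramponi and Campi (2018) proved, under uniqueness and non-degeneracy assumptions, that the probability of exceeding the $(k+d)$th largest observed cost has a Beta distribution. We study the larger observed costs, which form the shortfall tail. For the exact minimizer we determine the worst case: under the same assumptions, even the largest observed cost has no better a priori certificate than the $(k+d)$th. An arbitrarily small perturbation removes this obstruction. If the observations receive independent weights uniform on $[1,1+\eta]$, with $0<\eta\le 1/10$, the Beta law is preserved. In addition, for each $j$, the $j$th largest cost is exceeded with probability at most $(\sqrt{j-1}+s)^2/N$, with confidence $1-(640/\eta)^{d+1}e^{-s^2/5}$. This certificate and a companion lower bound require only continuous convex costs on a closed convex domain and the existence of a minimizer.

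*Keywords:* Stochastic programming; Convex programming; Scenario approach; Expected shortfall; Random weights

## 1. Introduction

This paper concerns the empirical expected shortfall problem

$$\min_{x\in\mathcal X}\ \frac1k\sum_{i=1}^k L_{(i)}(x). \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $\delta_1,\dots,\delta_N$ are independent observations from an unknown distribution $\mathsf P$, and $L_{(1)}(x)\ge\dots\ge L_{(N)}(x)$ are the ordered values of the continuous convex costs $L(x,\delta_i)$. Once a decision $x_N^*$ is made, each observed cost level has a probability of shortfall

$$\mathrm{PS}_j:=\mathsf P\{\delta:\ L(x_N^*,\delta)>L_{(j)}(x_N^*)\}.$$

Ramponi and Campi (2018, Theorem 3.1) showed that the solution of (1) satisfies $\mathrm{PS}_{k+d}\sim\mathrm{Beta}(k+d,N+1-k-d)$ whenever solutions are unique and the costs are non-degenerate. Their theorem locates the boundary of the tail. For a level inside the tail it gives only $\mathrm{PS}_j\le\mathrm{PS}_{k+d}$.

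**Example 1.1** (Portfolio with liquidation costs). A portfolio $x$ of ten assets, so that $d=9$, loses $L(x,\delta)=-r(\delta)\cdot x+c(x,\delta)$. The vector $r(\delta)$ collects the returns, and $c(\cdot,\delta)$ is a convex liquidation cost of unspecified form. An investor minimizes the average of the worst $5\%$ among $10^6$ scenarios and asks how often the worst observed loss will be exceeded. The Beta law certifies only that this happens at most about $5\%$ of the time.

We first describe what can be said about (1) itself. Under the assumptions of the Beta law, for every $j\le k+d\le N$, the worst-case probability that $\mathrm{PS}_j>\varepsilon$ is *exactly* the tail of $\mathrm{Beta}(k+d,N+1-k-d)$ (Theorem 4.1). The reason is that the digits of the minimizer can encode the sample.

Our main result (Theorem 3.1) shows that this obstruction disappears under a small perturbation. Give the observations independent weights uniform on $[1,1+\eta]$, with $0<\eta\le1/10$, and minimize the weighted expected shortfall. Provided that a minimizer exists, for every $j=1,\dots,N$,

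$$\mathrm{PS}_j\le\frac1N\left(\sqrt{j-1}+\sqrt{5(d+1)\log\frac{640}{\eta}+5\log\frac1\beta}\right)^2\quad\text{with confidence }1-\beta. \tag{2}$$

A lower bound of the same form holds, and the exact Beta law remains valid under uniqueness and non-degeneracy. The right-hand side of (2) contains neither $k$ nor $\log N$, and no smoothness, Lipschitz or moment condition is needed. The perturbation increases the objective in (1) by at most $\eta$ times the mean excess of the unperturbed tail.

### 1.1. Structure of the paper

Section 2 defines the weighted problem and reviews earlier work. Section 3 proves the certificates. Section 4 determines the worst case without perturbation and shows that the dependence on $d$ and $\eta$ cannot be removed. Section 5 bounds the price of the perturbation and certifies the true expected shortfall. Section 6 concludes.

## 2. Definitions and problem statement

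Throughout, $1\le k\le N$, the set $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed and convex, and $(\Delta,\mathcal F,\mathsf P)$ is a probability space. The function $L:\mathcal X\times\Delta\to\mathbb R$ is measurable in $\delta$, and convex and continuous in $x$. (Closedness and continuity are not imposed by Ramponi and Campi.) We write $L_i=L(\cdot,\delta_i)$.

Fix $\eta\in[0,1/10]$. Let $w_1,\dots,w_N$ be uniform on $[1,1+\eta]$, independent of one another and of the sample. The symbols $\Pr$ and $\mathsf E$ refer to the sample and all auxiliary randomness. Define

$$R_\eta(x):=\min_{t\in\mathbb R}\Big\{t+\frac1k\sum_{i=1}^N w_i\,(L_i(x)-t)_+\Big\}=\max\Big\{\frac1k\sum_{i=1}^N\alpha_iL_i(x):\ 0\le\alpha_i\le w_i,\ \sum_i\alpha_i=k\Big\}. \tag{3}$$

The first expression is a weighted form of the formula of Rockafellar and Uryasev (2000), and the second follows by linear programming duality. Thus $R_\eta$ is convex and continuous, and $R_0$ is the objective of (1).

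From now on, $x_N^*$ is the minimizer of $R_\eta$ over $\mathcal X$ with least Euclidean norm. The order statistics $L_{(j)}$ are unweighted. To allow for point masses, we also define

$$\mathrm{PS}_j^+:=\mathsf P\{\delta:\ L(x_N^*,\delta)\ge L_{(j)}(x_N^*)\}.$$

### 2.1. Comparison with the literature

Exact Beta laws in scenario optimization go back to Campi and Garatti (2008). For $k=1$, Carè, Garatti, and Campi (2015) found the joint law of the risks of the empirical costs. Arici, Campi, Carè, Dalai, and Ramponi (2021) further developed the distribution-free theory for empirical expected shortfall. We claim no novelty for the unperturbed Beta laws at ranks $j\ge k+d$.

Later work replaces the dimension by the size of a subsample that determines the decision (Garatti & Campi, 2022, 2025; Calafiore, 2026a, 2026b). Calafiore (2026c) obtains in this way a band over all cost levels. In problem (1) such a subsample generally contains all $k$ tail observations, so these bounds do not go below about $k/N$. Certificate (2) does.

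When the sets $\{\delta:L(x,\delta)>t\}$ form a Vapnik–Chervonenkis class, as for affine costs, uniform deviation bounds apply inside the tail even with $\eta=0$, at the cost of a factor logarithmic in $N$ (Vapnik, 1998). Convexity alone does not give such a class. A holdout sample also gives certificates, but it must be excluded from the optimization.

Several ingredients of our proof are borrowed. Random weights are a standard resampling device (Jin, Ying, & Wei, 2001). Computing the density of a perturbed minimizer, and reaching non-smooth problems by successive limits, are techniques from private optimization, where gradients are assumed bounded (Chaudhuri, Monteleoni, & Sarwate, 2011; Kifer, Smith, & Thakurta, 2012). Areces, Duchi, and Sommers (2026) use random linear perturbations to find stationary points. Deducing generalization from a density comparison is in the spirit of Dwork et al. (2015). Finally, Lemma 3.1 uses a continuous version of the partial coloring idea of Beck (1981).

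## 3. Probabilistic certificates at every level

The section starts with a geometric lemma. Proposition 3.1 uses it to compare the weighted minimizer with an auxiliary minimizer that ignores a random part of the sample. The ignored observations then serve as validation data, although the auxiliary problem is never solved. Theorem 3.1 follows by approximation.

**Assumption 3.1.** Almost surely, $R_\eta$ attains its minimum on $\mathcal X$.

The exact law needs the stronger conditions of Ramponi and Campi, stated here for the weighted problem.

**Assumption 3.2.** For every $m\ge k$, the problem with $m$ weighted observations almost surely has exactly one solution. Moreover, with probability one there is no $x\in\mathcal X$ at which $d+2$ independently sampled costs are all equal.

Let $G$ be a $D\times n$ matrix with columns $g_i$, and let $F$ be a set of indices whose submatrix $G_F$ has rank $D$. If $\omega$ is uniform on $[-\frac12,\frac12]^F$, then $G_F\omega$ has density

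$$q(v)=\frac{\mathrm{vol}_{|F|-D}\{\omega\in[-\frac12,\frac12]^F:\ G_F\omega=v\}}{\det(G_FG_F^\top)^{1/2}}.$$

This function is even and, by the Brunn–Minkowski inequality, log-concave. Hence it is maximal at zero. Ball (1989) proved that a central section of the unit cube of codimension $D$ has volume at most $2^{D/2}$, so

$$q(0)\le 2^{D/2}\det(G_FG_F^\top)^{-1/2}. \tag{4}$$

**Lemma 3.1.** *Let $0<\eta<1$ and $\kappa=\dfrac{1-\eta}{2\sqrt{\pi e}\,(1+\eta)}$.*

*(i) For all $v,\xi\in\mathbb R^D$,*
$$q(v-\xi)\ge q(v/\eta)\,\frac{q(\xi/(1-\eta))}{q(0)}.$$

*(ii) For $i\notin F$, fix $w_i\in[1,1+\eta]$ and let $\sigma_i\in\{-1,0,1\}$ be independent and symmetric, with $\Pr\{\sigma_i=1\}\le1/4$. Then $\Xi=\sum_{i\notin F}\sigma_iw_ig_i$ satisfies*
$$\mathsf E\,\frac{q(\Xi/(1-\eta))}{q(0)}\ge\kappa^D\left(\frac{\det G_FG_F^\top}{\det GG^\top}\right)^{1/2}.$$

**Proof.** The function $\bar q=q/q(0)$ is even, log-concave and at most one. Therefore
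$$\bar q(v-\xi)\ge\bar q(v/\eta)^\eta\,\bar q(\xi/(1-\eta))^{1-\eta}\ge\bar q(v/\eta)\,\bar q(\xi/(1-\eta)),$$
which is (i).

For (ii), log-concavity and the Cauchy–Schwarz inequality give
$$(q*q)(2v)=\int q(v+y)q(v-y)\,dy\le q(v)\int\sqrt{q(v+y)q(v-y)}\,dy\le q(v).$$
Since $\Pr\{\sigma_i=1\}\le1/4$, we may write $\sigma_i=X_i-X_i'$, with $X_i,X_i'$ independent Bernoulli variables with a common parameter. Taking $\omega$ independent of these, let $p_V$ be the density of
$$V=G_F\omega+\frac2{1-\eta}\sum_{i\notin F}X_iw_ig_i.$$
Then
$$\mathsf E\,q\Big(\frac\Xi{1-\eta}\Big)\ge\mathsf E\,(q*q)\Big(\frac{2\Xi}{1-\eta}\Big)=\int p_V^2\ge\exp\int p_V\log p_V\ge(2\pi e)^{-D/2}\det(\mathrm{Cov}\,V)^{-1/2}.$$
The last two steps use Jensen's inequality and the fact that the Gaussian maximizes entropy for a given covariance. Finally, $\mathrm{Cov}\,V\preceq\big(\frac{1+\eta}{1-\eta}\big)^2GG^\top$, and (4) gives (ii). □

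We next treat a smooth problem. Let $f_0:\mathbb R^D\to\mathbb R$ be deterministic, $C^2$ and strongly convex. Let $f(z,\delta)$ be jointly measurable, and $C^2$ and convex in $z\in\mathbb R^D$. Fix $\rho>0$, put $n=N+D$, and define
$$f_i=f(\cdot,\delta_i)\quad(1\le i\le N),\qquad f_{N+r}(z)=\rho z_r\quad(1\le r\le D).$$
For $u\in[0,\infty)^n$, let $z(u)$ be the minimizer of $f_0+\sum_{i=1}^nu_if_i$.

**Proposition 3.1.** *Let $w$ be uniform on $[1,1+\eta]^n$ and independent of the sample, where $0<\eta\le1/10$. Let $a\in[\frac2{15},\frac15]$, and let $\varphi:\mathbb R^D\times\Delta\to[0,\frac2{5a}-1]$ be measurable, with $\int\varphi(z,\delta)^2\,\mathsf P(d\delta)\le\mu$ for every $z$. Then*

$$\mathsf E\prod_{i=1}^N\big(1-2a+2a\,\varphi(z(w),\delta_i)\big)\le\Big(\frac{640}\eta\Big)^D(1-a+a\mu)^N. \tag{5}$$

**Proof.** *Step 1: an auxiliary minimizer.* Independently of everything else, give each $i\le N$ an independent label. The label is "free" with probability $1/5$, $\sigma_i=1$ with probability $a$, $\sigma_i=-1$ with probability $a$, and $\sigma_i=0$ with probability $4/5-2a$. Let $F$ consist of the free indices and $N+1,\dots,n$. With $c=1+\eta/2$ and fresh independent $\omega_i$ uniform on $[-\frac12,\frac12]$, set
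$$\tilde u_i=c+\omega_i\quad(i\in F),\qquad\tilde u_i=(1+\sigma_i)w_i\quad(i\notin F).$$
The observations indexed by $T=\{i:\sigma_i=-1\}$ have weight zero and do not affect $z(\tilde u)$. Integrating them first gives

$$\mathsf E\prod_{i\in T}\varphi(z(\tilde u),\delta_i)^2\le\mathsf E\,\mu^{|T|}=(1-a+a\mu)^N. \tag{6}$$

It remains to compare the left-hand sides of (5) and (6). We do so for each fixed sample.

*Step 2: densities.* For $z\in\mathbb R^D$, let $G$ have columns $g_i=\nabla f_i(z)$, and put
$$h(u)=\det\Big(\nabla^2f_0(z)+\sum_{i\le N}u_i\nabla^2f_i(z)\Big).$$
Write each Hessian as a sum of positive semidefinite rank-one matrices. The Cauchy–Binet formula then shows that $h$ is a polynomial of degree at most $D$ with nonnegative coefficients. Also, $h(0)>0$.

Fix $F$ and $(u_i)_{i\notin F}$, and let $u_i=c+\theta\omega_i$ on $F$, with $\theta\in\{\eta,1\}$. Given $u_1,\dots,u_N$, the condition $z(u)=z$ reads
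$$(u_{N+1},\dots,u_n)=-\rho^{-1}\Big(\nabla f_0(z)+\sum_{i\le N}u_ig_i\Big).$$
By strong convexity, the right-hand side is a $C^1$ diffeomorphism of $\mathbb R^D$, with absolute Jacobian $\rho^{-D}h(u)$. Change variables and average over $\omega'=(\omega_i)_{i\in F,\,i\le N}$. The density of $z(u)$ at $z$ is

$$(\rho\theta)^{-D}\,\mathsf E_{\omega'}\Big[h(u)\,\mathbf 1\Big\{\frac{v_u}\theta-\sum_{i\in F,\,i\le N}\omega_ig_i\in\Big[-\frac\rho2,\frac\rho2\Big]^D\Big\}\Big],$$

where $v_u=-\nabla f_0(z)-c\sum_{i\in F}g_i-\sum_{i\notin F}u_ig_i$. If $h(u)$ is replaced by one, this expression equals $\theta^{-D}q(v_u/\theta)$.

Now condition on $F$ and $(w_i)_{i\notin F}$, and write $v=v_w$. Let $p_F$ be the conditional density of $z(w)$. Let $\tilde p_{F,\sigma}$ be that of $z(\tilde u)$ when $\sigma$ is also given. Since $w_i\le1+\eta$, and $\tilde u_i\ge1/2$ on $F$, the cases $\theta=\eta$ and $\theta=1$ give

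$$p_F(z)\le\Big(\frac{1+\eta}\eta\Big)^Dh(\mathbf 1)\,q(v/\eta),\qquad\tilde p_{F,\sigma}(z)\ge2^{-D}h(\mathbf 1_F)\,q(v-\Xi_\sigma), \tag{7}$$

where $\Xi_\sigma=\sum_{i\notin F}\sigma_iw_ig_i$.

*Step 3: summation over $\sigma$.* Put $\varphi_i=\varphi(z,\delta_i)$ and $\psi_i=\frac45-2a+2a\varphi_i$. For $\sigma\in\{-1,0,1\}^{F^c}$, let $b_\sigma$ be the product of the probabilities of its labels. Define
$$S_F(z)=\sum_\sigma b_\sigma\,\tilde p_{F,\sigma}(z)\prod_{\sigma_i=-1}\varphi_i^2.$$
By (7) and Lemma 3.1(i), $\tilde p_{F,\sigma}(z)$ has a lower bound that is invariant under $\sigma\mapsto-\sigma$. The coefficient $b_\sigma$ is invariant too, and
$$\prod_{\sigma_i=-1}\varphi_i^2+\prod_{\sigma_i=1}\varphi_i^2\ge2\prod_{\sigma_i\ne0}\varphi_i.$$
Consequently,
$$S_F(z)\ge2^{-D}h(\mathbf 1_F)\,q(v/\eta)\sum_\sigma b_\sigma\Big(\prod_{\sigma_i\ne0}\varphi_i\Big)\frac{q(\Xi_\sigma/(1-\eta))}{q(0)}.$$
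After division by $\prod_{i\notin F}\psi_i$, the coefficients of the last sum define a symmetric product distribution. It gives $\sigma_i=1$ the probability $a\varphi_i/\psi_i$, which is at most $1/4$ because $\varphi_i\le\frac2{5a}-1$. Apply Lemma 3.1(ii), note that its determinant ratio is at most one, and use (7) again. This yields

$$S_F(z)\ge\Big(\frac{\eta\kappa}{2(1+\eta)}\Big)^D\Theta_F\;p_F(z)\prod_{i\notin F}\psi_i,\qquad\Theta_F:=\frac{h(\mathbf 1_F)}{h(\mathbf 1)}\cdot\frac{\det G_FG_F^\top}{\det GG^\top}. \tag{8}$$

*Step 4: summation over $F$.* Averaging (8) over $(w_i)_{i\notin F}$ replaces $p_F$, almost everywhere, by the density of $z(w)$, which does not depend on $F$.

By Cauchy–Binet, $\Theta_F$ is a polynomial of degree at most $2D$ in the indicators $\mathbf 1\{i\in F\}$, $i\le N$. Its coefficients are nonnegative and sum to one. Let $\Psi_i=\frac15+\psi_i=1-2a+2a\varphi_i$, so that $\Psi_i\le19/15$. If each $i\le N$ is included in $F$ independently with probability $1/(5\Psi_i)\ge3/19$, every monomial has mean at least $(3/19)^{2D}$. Thus
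$$\sum_F5^{-(|F|-D)}\,\Theta_F\prod_{i\notin F}\psi_i\ge\Big(\frac3{19}\Big)^{2D}\prod_{i=1}^N\Psi_i.$$
Multiply the averaged inequality (8) by $5^{-(|F|-D)}$, sum over $F$, and integrate over $z$ and the sample. The left-hand side becomes that of (6). Inequality (5) follows, because for $\eta\le1/10$
$$\frac{2(1+\eta)}\kappa\Big(\frac{19}3\Big)^2=\frac{4\sqrt{\pi e}\,(1+\eta)^2}{1-\eta}\Big(\frac{19}3\Big)^2<640.\qquad\square$$

We return to the expected shortfall and state the main result. For $\eta>0$, put $K=(640/\eta)^{d+1}$.

**Theorem 3.1.**

*(a) Let $0<\eta\le1/10$ and suppose that Assumption 3.1 holds. For every $j=1,\dots,N$ and every $s>0$,*

$$\Pr\Big\{\sqrt{N\,\mathrm{PS}_j}>\sqrt{j-1}+s\Big\}\le Ke^{-s^2/5}, \tag{9}$$

$$\Pr\Big\{\sqrt{N\,\mathrm{PS}_j^+}<\sqrt j-s\Big\}\le Ke^{-s^2/8}. \tag{10}$$

*(b) Let $0\le\eta\le1/10$ and suppose that Assumption 3.2 holds. For $k+d\le j\le N$, the distribution of $\mathrm{PS}_j$ is $\mathrm{Beta}(j,N+1-j)$.*

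**Proof of (a).** *Approximation.* Take $D=d+1$ and $z=(x,t)$. Let $\ell(z,\delta)=(L(x,\delta)-t)_+$ for $x\in\mathcal X$, and $\ell=+\infty$ otherwise. This function is closed, proper and convex in $z$. Its Moreau envelopes
$$e_\nu(z,\delta)=\min_{z'}\Big\{\ell(z',\delta)+\frac\nu2|z-z'|^2\Big\}$$
are convex, have $\nu$-Lipschitz gradients, and increase to $\ell$ as $\nu\to\infty$. They are jointly measurable, since the infimum can be taken over a countable dense subset of $\mathcal X\times\mathbb R$.

Convolve $e_\nu$ with an even smooth probability density supported in the ball of radius $1/\nu$. The result is a smooth convex function $f$ with $e_\nu\le f\le e_\nu+1/(2\nu)$. Fix $\gamma>0$ and consider the smooth problem with this $f$ and
$$f_0(x,t)=kt+\gamma|x|^2+t^2/\nu,\qquad\rho=1/\nu.$$
Let $\bar x(z)$ be the projection onto $\mathcal X$ of the $x$-component of $z$, and put $x_{\gamma,\nu}=\bar x(z(w))$.

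As $\nu\to\infty$, the smooth objectives epi-converge to $kt+\gamma|x|^2+\sum_{i\le N}w_i\ell(z,\delta_i)$. Indeed, the envelopes increase and the other perturbations vanish locally uniformly. Almost surely $\sum_{i\le N}w_i>k$, so the minimizers of the limit form a nonempty compact set. They all have the same $x$-component $x_\gamma$, the minimizer of $kR_\eta(x)+\gamma|x|^2$ on $\mathcal X$.

When convex functions epi-converge to a proper function with a nonempty compact set of minimizers, their minimizers are eventually bounded and cluster only in that set (Rockafellar & Wets, 1998, 7.32–7.33). Hence $x_{\gamma,\nu}\to x_\gamma$. Comparison with $x_N^*$ gives $|x_\gamma|\le|x_N^*|$ and $kR_\eta(x_\gamma)\le kR_\eta(x_N^*)+\gamma|x_N^*|^2$. Therefore $x_\gamma\to x_N^*$ as $\gamma\downarrow0$.

For a fixed sample and $\varepsilon\in(0,1)$, the sets
$$O=\{x:\mathsf P\{L(x,\delta)>L_{(j)}(x)\}>\varepsilon\},\qquad O'=\{x:\mathsf P\{L(x,\delta)\ge L_{(j)}(x)\}<\varepsilon\}$$
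are open in $\mathcal X$, by continuity and Fatou's lemma. By two further applications of Fatou's lemma, it suffices to bound $\Pr\{x_{\gamma,\nu}\in O\}$ and $\Pr\{x_{\gamma,\nu}\in O'\}$ uniformly in $\gamma$ and $\nu$.

We use the measurable quantile $\tau(x)=\sup\{y:\mathsf P\{L(x,\delta)\ge y\}\ge\varepsilon\}$. It satisfies
$$\mathsf P\{L(x,\delta)>\tau(x)\}\le\varepsilon\le\mathsf P\{L(x,\delta)\ge\tau(x)\}.$$

*Upper bound.* Let $r=j-1$ and $N\varepsilon=(\sqrt r+s)^2$. We may assume $\varepsilon<1$. For $\lambda\in[0,1]$, apply Proposition 3.1 with
$$a=\tfrac15,\qquad\varphi(z,\delta)=1-\lambda\mathbf 1\{L(\bar x(z),\delta)\ge\tau(\bar x(z))\},\qquad\mu=1-\varepsilon(2\lambda-\lambda^2).$$
If $x\in O$, then $L_{(j)}(x)<\tau(x)$. Thus the product in (5) is at least $(1-2\lambda/5)^r$ when $x_{\gamma,\nu}\in O$. Since $-\log(1-2\lambda/5)\le(2\lambda+\lambda^2)/5$, Markov's inequality gives
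$$\Pr\{x_{\gamma,\nu}\in O\}\le K\exp\Big(-\tfrac15\big[2\lambda(N\varepsilon-r)-\lambda^2(N\varepsilon+r)\big]\Big).$$
For $\lambda=(N\varepsilon-r)/(N\varepsilon+r)$, the bracket equals $(N\varepsilon-r)^2/(N\varepsilon+r)\ge s^2$. This proves (9).

*Lower bound.* We may assume $s<\sqrt j$. Let $N\varepsilon=(\sqrt j-s)^2$ and, for $\lambda\in[0,1]$, take
$$a=\tfrac2{15},\qquad\varphi(z,\delta)=1+\lambda\mathbf 1\{L(\bar x(z),\delta)>\tau(\bar x(z))\},\qquad\mu=1+\varepsilon(2\lambda+\lambda^2).$$
If $x\in O'$, then $L_{(j)}(x)>\tau(x)$. Thus the product in (5) is at least $(1+2a\lambda)^j\ge e^{aj(2\lambda-\lambda^2)}$ when $x_{\gamma,\nu}\in O'$, and
$$\Pr\{x_{\gamma,\nu}\in O'\}\le K\exp\Big(-a\big[2\lambda(j-N\varepsilon)-\lambda^2(j+N\varepsilon)\big]\Big).$$
For $\lambda=(j-N\varepsilon)/(j+N\varepsilon)$, the bracket is at least $s^2$. Since $a>1/8$, (10) follows.

**Proof of (b).** We adapt the counting argument of Ramponi and Campi. Consider $m\ge j$ weighted observations, with solution $x^*$. For $|J|\ge k$, let $R_J$ and $x_J$ be the objective and the solution obtained from the observations in $J$. By (3), $R_J$ increases with $J$. Since $w_i\ge1$, its value at $x$ is unchanged by adding costs that lie below $\min_{l\in J}L_l(x)$.

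For $|J|=j$, define
$$E_J=\Big\{L_i(x_J)<\min_{l\in J}L_l(x_J)\ \text{ for all }i\notin J\Big\}.$$
On $E_J$ we have $x^*=x_J$, and $J$ indexes the $j$ strictly largest costs at $x^*$. These events are therefore disjoint up to null sets.

They also cover almost every outcome. To see this, let $I=\{i:L_i(x^*)\ge L_{(k)}(x^*)\}$. Non-degeneracy gives $k\le|I|\le(k-1)+(d+1)\le j$. The full objective equals $R_I$ near $x^*$, so $x^*=x_I$ by convexity. Non-degeneracy also implies that $L(x,\cdot)$ has no point masses. Hence, for each of the finitely many possible sets $I$, the values $L_i(x_I)$ with $i\notin I$ are almost surely distinct. The $j$ largest costs at $x^*$ thus form a set $J\supseteq I$ strictly above the others. Then $x_J=x^*$ and $E_J$ holds.

Fix $J=\{1,\dots,j\}$ and put $V=\mathsf P\{L(x_J,\delta)>\min_{l\in J}L_l(x_J)\}$. By symmetry and independence,
$$\binom mj\mathsf E(1-V)^{m-j}=1\qquad\text{for all }m\ge j.$$
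These moments determine the law of $V$, and they are those of the density $jv^{j-1}$ on $[0,1]$. For $m=N$ we have $\mathrm{PS}_j=V$ on $E_J$. Therefore
$$\Pr\{\mathrm{PS}_j\le\varepsilon\}=\binom Nj\int_0^\varepsilon jv^{j-1}(1-v)^{N-j}\,dv.\qquad\square$$

Certificate (2) is (9) with $s^2=5\log(K/\beta)$. If the costs have no point masses, (9) and (10) show that $N\,\mathrm{PS}_j/j\to1$ in probability whenever $j/\log K\to\infty$, however large $k$ is. The probability of shortfall for the next observation is bounded as follows.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1(a),*
$$\Pr\{L(x_N^*,\delta_{N+1})>L_{(j)}(x_N^*)\}=\mathsf E[\mathrm{PS}_j]\le\frac1N\Big(\sqrt{j-1}+\sqrt{5(1+\log K)}\Big)^2.$$

**Proof.** Let $Z=(\sqrt{N\,\mathrm{PS}_j}-\sqrt{j-1})_+$. By (9), $\mathsf EZ^2\le\int_0^\infty\min\{1,Ke^{-u/5}\}\,du=5(1+\log K)$. Apply Minkowski's inequality. □

## 4. Why the perturbation is needed

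Each example in this section has finitely many possible costs, called types, which are finite and strongly convex on $\mathbb R^d$. To enforce Assumption 3.2, add to each sampled cost an independent constant uniform on $[0,\gamma]$. Strong convexity gives existence and uniqueness. For $d+2$ costs to meet, the $d+1$ differences of their constants must lie in a locally Lipschitz image of $\mathbb R^d$, which is a null set.

The constants change the objective by at most $\gamma$ and the minimizer by $O(\sqrt\gamma)$. Our conclusions rest on inequalities with a uniform positive margin at minimizers in a bounded set, so they persist for small $\gamma$. We therefore omit the constants.

The following lemma writes a sample into the digits of a minimizer. Put $b=12k+4$.

**Lemma 4.1.** *Suppose that $M=1$ or $\eta\le b^{-M}$. There are $C^1$ functions $\zeta_1,\dots,\zeta_M:\mathbb R\to[-\frac14,\frac14]$, with $\frac12$-Lipschitz derivatives, that have the following property. Let $c_l$ be nonnegative integers, let $c_l\le W_l\le(1+\eta)c_l$, and suppose $\sum_lW_l\le k$. Then*
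$$\frac{x^2}2+\frac1k\sum_{l=1}^MW_l\zeta_l(x)$$
*is minimized at $x^\circ=\sum_lW_lb^{-l}$. Moreover, $|\zeta_l(x^\circ)|\ge kb^{-2l}/3$, and $\zeta_l(x^\circ)>0$ if and only if $c_l=0$.*

**Proof.** Set $\zeta(y)=\frac12-y$ for $|y-\frac12|\le k+1$. To the right of this interval, let $\zeta'$ rise linearly to $1$ over a length $4k$, stay at $1$ over a length $2k+2$, and return linearly to $-1$ over a length $4k$. This extends to a $b$-periodic $C^1$ function with $|\zeta|\le2k+1$ and $\frac1{2k}$-Lipschitz derivative. The functions $\zeta_l(x)=kb^{-2l}\zeta(b^lx)$ satisfy the stated bounds, and the objective is strongly convex.

Modulo $b$, we have $b^lx^\circ=W_l+\epsilon_l$, where
$$0\le\epsilon_l=\sum_{i<l}(W_i-c_i)b^{l-i}+\sum_{i>l}W_ib^{l-i}\le\frac{2k}b<\frac16.$$
Hence $\zeta_l'(x^\circ)=-kb^{-l}$, so $x^\circ$ is stationary. Also $\zeta_l(x^\circ)=kb^{-2l}(\frac12-W_l-\epsilon_l)$, which gives the remaining claims. □

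**Theorem 4.1.** *Let $\eta=0$, $1\le j\le k+d\le N$ and $0<\varepsilon<1$. Over all problems in dimension $d$ that satisfy Assumption 3.2,*

$$\sup\Pr\{\mathrm{PS}_j>\varepsilon\}=\sum_{i=0}^{k+d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}. \tag{11}$$

**Proof.** By Theorem 3.1(b), the right-hand side equals $\Pr\{\mathrm{PS}_{k+d}>\varepsilon\}$. Since $\mathrm{PS}_1\le\mathrm{PS}_j\le\mathrm{PS}_{k+d}$, it suffices to approach this value with $j=1$. One coordinate will encode up to $k$ observations. The other $r=d-1$ coordinates will push $r$ further observations down to the boundary of the tail.

*The additional coordinates.* If $r=0$, omit this step and all terms involving $y$, and put $B_S=\emptyset$ below. Otherwise we use a Chebyshev fitting problem, as in Garatti, Campi, and Carè (2019). Write $y=(y_0,\pi)\in\mathbb R^r$, where $y_0\ge0$ and $\pi$ is a polynomial of degree at most $r-2$, identified with its coefficients ($\pi=0$ if $r=1$). Choose reals $v_1,\dots,v_M$ linearly independent over $\mathbb Q$. For $S\subseteq\{1,\dots,M\}$, define
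$$e_l(y)=|\pi(l)-v_l|-y_0,\qquad C_S=\{y:\ y_0\ge0,\ e_l(y)\le0\text{ for }l\in S\}.$$
Adding a sufficiently small multiple of $|y|^2$ to the objective of a solvable linear program selects its least-norm solution (Mangasarian & Meyer, 1979). Fix $\gamma_0>0$ so small that, for every $S$, the minimizer $y_S$ of $\Phi(y)=y_0+\gamma_0|y|^2$ on $C_S$ also minimizes $y_0$.

We claim that $B_S=\{l:e_l(y_S)=0\}$ is a subset of $S$ with $\min\{|S|,r\}$ elements.

- If $|S|<r$, then $y_0=0$ and $\pi$ is the least-norm interpolant on $S$. Its coefficients are rational combinations of the $v_l$ with $l\in S$. Linear independence gives $B_S=S$.
- If $|S|\ge r$, then $y_0>0$ and $|B_S|\le r$. Otherwise an overdetermined system with rational coefficients would give a rational relation among the $v_l$. Also, at least $r$ constraints of $S$ are active. Otherwise we could interpolate the signs of the active residuals, correct $\pi$ slightly, and reduce $y_0$.

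This proves the claim. Now choose smooth compactly supported functions $\chi_l$ that, in a neighborhood of each $y_S$, equal $1$ if $e_l(y_S)=0$ and $0$ otherwise. Choose $A>0$ so that every $A\Phi-2\chi_l$ is strongly convex.

*The costs.* Fix $p\in(\varepsilon,1)$, let $\mathcal X=\{(x,y)\in\mathbb R\times\mathbb R^r:y_0\ge0\}$, and put $H(x,y)=x^2/2+A\Phi(y)$. Type $0$ has probability $1-p$ and cost $H-1$. Type $l\in\{1,\dots,M\}$ has probability $p/M$ and cost
$$H(x,y)+\zeta_l(x)-2\chi_l(y)+\Lambda\,e_l(y)_+.$$
Call a sample *sparse* if its nonzero types are distinct and form a set $S$ with $|S|\le k+r$. For such a sample, $|S\setminus B_S|\le k\le N-|B_S|$.

*The constrained problem.* Fix a sparse sample. First drop the penalties $\Lambda e_l(y)_+$ and impose $y\in C_S$. For $y$ near $y_S$, the types in $S\setminus B_S$ lie above type $0$, and those in $B_S$ lie below it. The objective is therefore locally equal to
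$$H(x,y)+\frac1k\sum_{l\in S\setminus B_S}\zeta_l(x)+\text{constant}.$$
By Lemma 4.1 and convexity, its unique minimizer is $z^\circ=(\sum_{l\in S\setminus B_S}b^{-l},\,y_S)$. At this point every sampled cost is strictly below $H(z^\circ)$. Every unsampled nonzero type is strictly above $H(z^\circ)$, even without its penalty.

*The penalized problem.* Let $z_\Lambda$ solve (1) with the penalties restored. Its objective value is at most the value at $z^\circ$, where the sampled penalties vanish. By strong convexity, $z_\Lambda$ stays bounded as $\Lambda\to\infty$, and hence so do the sampled penalties at $z_\Lambda$. Every cluster point is thus feasible and optimal for the constrained problem, so $z_\Lambda\to z^\circ$.

Take any subsequence along which the sampled costs at $z_\Lambda$ converge. Their limits are at least the corresponding costs at $z^\circ$, while the sum of the $k$ largest limits is no greater than that sum at $z^\circ$. The $k$ largest order statistics must therefore coincide. In particular, $L_{(1)}(z_\Lambda)\to L_{(1)}(z^\circ)$.

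There are finitely many sets $S$. Hence, for one sufficiently large $\Lambda$ and every sparse sample, all unsampled nonzero types strictly exceed $L_{(1)}$ at the solution. On these samples $\mathrm{PS}_1\ge p(1-(k+r)/M)$, which exceeds $\varepsilon$ when $M$ is large. A sample is sparse with probability at least
$$\sum_{i=0}^{k+r}\binom Nip^i(1-p)^{N-i}-\frac{N^2}M.$$
Let $M\to\infty$ and then $p\downarrow\varepsilon$. □

The same encoding limits what a given perturbation can achieve.

**Proposition 4.1.** *Let $0<\eta\le1/10$, and put*
$$M=\max\Big\{1,\Big\lfloor\frac{\log(1/\eta)}{\log(12k+4)}\Big\rfloor\Big\},\qquad Q=\min\{k,dM\}.$$
*There is a problem in dimension $d$, satisfying Assumption 3.2, for which $\Pr\{N\,\mathrm{PS}_1\ge Q/8\}\ge1/2$.*

**Proof.** Take $\mathcal X=\mathbb R^d$ and choose $Q$ pairs $(r,l)\in\{1,\dots,d\}\times\{1,\dots,M\}$. Each pair is a type with probability $1/(4N)$ and cost $|x|^2/2+\zeta_l(x_r)$. Give the remaining probability to the cost $|x|^2/2-1$.

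By Markov's inequality, with probability at least $1/2$ fewer than $Q/2$ observations have one of the $Q$ types. These observations have the largest costs at every $x$, and their total weight is below $k$. They therefore enter the maximum in (3) with their full weights. Apply Lemma 4.1 to each coordinate. At the minimizer, every unsampled pair has a cost above all sampled costs, and there are at least $Q/2$ such pairs. □

For fixed $\eta$, certificate (2) reads $N\,\mathrm{PS}_j=O(j+d+\log(1/\beta))$. When $d\le k$, none of these terms can be dropped. Proposition 4.1 requires the term $d$. The other two are already needed for $L(x,\delta)=|x|^2+\delta$ with $\delta$ uniform, for which $\mathrm{PS}_j\sim\mathrm{Beta}(j,N+1-j)$. Proposition 4.1 also shows that the term $d\log(1/\eta)$ is necessary up to a factor of order $\log(12k+4)$, as long as $dM\le k$.

## 5. Practical uses

### 5.1. The price of the perturbation

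The weights change only the coefficients of the optimization problem. Their effect on the original objective is easily bounded.

**Proposition 5.1.** *If $x^0$ solves (1) and $x_N^*$ minimizes $R_\eta$, then*
$$0\le R_0(x_N^*)-R_0(x^0)\le\eta\,\big(R_0(x^0)-L_{(k)}(x^0)\big).$$

**Proof.** We have $R_0(x^0)\le R_0(x_N^*)\le R_\eta(x_N^*)\le R_\eta(x^0)$. Bound the last term by taking $t=L_{(k)}(x^0)$ in (3). □

In Example 1.1, take $\eta=0.01$ and $\beta=10^{-6}$. The empirical objective worsens by at most $1\%$ of the mean excess, and (2) gives $\mathrm{PS}_1\le623/N<0.063\%$. By Theorem 4.1, the best a priori certificate for the unperturbed solution over general convex costs is about $5\%$.

The gain requires a long tail. For $N=1000$ and $k=50$, the bound $\mathrm{PS}_1\le\mathrm{PS}_{k+d}$ is better than (2), and it remains available by Theorem 3.1(b).

### 5.2. A certificate for the true expected shortfall

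Control of all levels in the tail allows us to bound the quantity that (1) is meant to approximate,
$$\mathrm{ES}(x):=\inf_t\Big\{t+\frac Nk\int(L(x,\delta)-t)_+\,\mathsf P(d\delta)\Big\}.$$

**Corollary 5.1.** *Under the hypotheses of Theorem 3.1(a), suppose that $L\le L_{\max}$. Let $0<\beta<1$, $s^2=5\log(kK/\beta)$ and $\hat t=L_{(k)}(x_N^*)$. With probability at least $1-\beta$,*
$$\mathrm{ES}(x_N^*)\le\hat t+\left(\sqrt{R_0(x_N^*)-\hat t}+s\sqrt{\frac{L_{\max}-\hat t}k}\right)^2.$$

**Proof.** By (9) and a union bound, with probability at least $1-\beta$ we have $N\,\mathrm{PS}_j\le(\sqrt{j-1}+s)^2$ for all $j\le k$. For $y\ge\hat t$, let $n(y)\le k-1$ count the observed costs above $y$. Since $y\ge L_{(n(y)+1)}(x_N^*)$,
$$N\,\mathsf P\{L(x_N^*,\delta)>y\}\le\big(\sqrt{n(y)}+s\big)^2.$$
Integrate over $[\hat t,L_{\max}]$, use $\int_{\hat t}^{L_{\max}}n(y)\,dy=k(R_0(x_N^*)-\hat t)$, and apply Minkowski's inequality. □

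## 6. Conclusions

For the exact minimizer of the empirical expected shortfall, the Beta certificate at rank $k+d$ is also the best a priori certificate at every higher cost level, over non-degenerate convex problems with unique solutions. Arbitrarily small random weights preserve this certificate and add two-sided certificates throughout the tail, with a complexity term $(d+1)\log(640/\eta)$ that does not depend on $k$ or $N$. The numerical constants have not been optimized, and a factor of order $\log k$ remains between the upper and lower bounds on the dependence on $\eta$.
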